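\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A weighted Palais--Smale condition and an existence criterion for generic optimal control problems with a finite control set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control problems with smooth data, a finite control set, a fixed initial state and a free terminal state. No convexity is assumed. Let $V$ be the infimum of the cost and $V_N$ its minimum over controls with at most $N$ switchings. Under two nondegeneracy conditions, we prove that an optimal pair exists if and only if $V_N-V=o(N^{-2})$, and that the Palais--Smale-type condition of Coron, Deng and Zhang holds at the level $V$ once the error in the maximum principle is weighted by the square of the number of switchings (see Theorem~\ref{main}). Under the first condition alone, which is automatic for two control values, we show that $N^2(V_N-V)$ converges and compute its limit (see Theorem~\ref{asym}). For every smooth system of at most linear growth, both conditions hold for all initial states and terminal costs after almost every polynomial perturbation, of a fixed degree, of the running cost (see Theorem~\ref{gen}). For a given initial state and terminal cost, a further random perturbation makes the unweighted Palais--Smale-type condition necessary as well as sufficient for existence (see Corollary~\ref{nec}). Examples show that the exponent in the weight is sharp and that the results fail for some degenerate problems.
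\end{abstract}

\begin{keyword}
Optimal control; Palais--Smale-type condition; Existence of optimal pairs; Sliding regime; Number of switchings
\MSC[2020] 49J15\sep 49J45\sep 49K15
\end{keyword}

\end{frontmatter}

\section{Introduction}

An optimal control problem with nonconvex velocity sets may have no solution. Its relaxation has one under mild assumptions \cite{Warga}, but an optimal relaxed control may mix several control values on a set of times of positive measure. Ordinary controls can imitate such a sliding regime only by switching faster and faster.

Most existence theorems that dispense with convexity rely on a special structure, such as linearity in the state or concavity; see, for example, \cite{Balder,BP,Neu63,Ray90}. Coron, Deng and Zhang \cite{CDZ} recently proposed another route. They carried the Palais--Smale (PS) condition over to optimal control, by asking that sequences of controls which nearly satisfy the Pontryagin maximum principle (PMP) be relatively compact for the Ekeland metric. At the level of the infimum, this condition yields an optimal pair. For a finite control set, they verified it when the Hamiltonian has a unique maximizer at almost every time along each limiting arc. Their examples show that the condition is not necessary, and that a problem may have exactly one (PMP) candidate and no optimal control.

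This leaves two questions. Which form of the (PS) condition is true for a typical problem? And which property of a typical problem is \emph{equivalent} to the existence of an optimal pair? We answer both for smooth problems with a finite control set and a free terminal state.

Let $T>0$, $x_0\in\R^n$ and $U=\{1,\dots,m\}$ with $m\ge2$. Let $\cU$ be the set of measurable maps from $[0,T]$ to $U$. The problem is the following.
\begin{description}
\item[$(P)$] Minimize
\[
J(u)=\int_0^Tf^0(t,x(t),u(t))\,dt+h(x(T))
\]
over $u\in\cU$, where
\[
\dot x(t)=f(t,x(t),u(t)),\quad \text{a.e. }t\in(0,T),\qquad x(0)=x_0 .
\]
\end{description}
A minimizer together with its trajectory is called an optimal pair. If $u$ coincides almost everywhere with a step function, its \emph{switching times} are the jump points of that function in $(0,T)$, and $N(u)$ is their number. Otherwise we put $N(u)=+\infty$. Set
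\[
V=\inf_{u\in\cU}J(u),\qquad V_N=\min\{J(u)\mid N(u)\le N\}.
\]
Each $V_N$ is the value of a finite-dimensional problem, and it is attained.

Our starting point is \cite[Example 3.2]{CDZ}, where no optimal control exists and the infimum is approached by sawtooth trajectories with $N$ teeth and cost $1/(12N^2)$. It turns out that the scale $N^{-2}$ separates existence from nonexistence. Under two nondegeneracy conditions, (G1) and (G2) below, we prove that
\[
(P)\text{ has an optimal pair}\quad\Longleftrightarrow\quad \lim_{N\to\infty}N^2(V_N-V)=0 .
\]
The limit exists in either case, and we express it as an integral over the sliding regime. Under the same conditions, the (PS)-type condition of \cite{CDZ} holds at the level $V$ for all sequences whose error in the (PMP) is $o(N(u)^{-2})$. We then show that (G1) and (G2) hold after almost every perturbation of the running cost in an explicit finite-dimensional space. No assumption is made on the structure of optimal relaxed controls. They may have infinitely many arcs, and they may slide on an arbitrary measurable set.

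Several earlier works are related to ours. Existence is known to be generic under rough perturbations: see Zaslavski \cite{Zas}, and Dom\'{\i}nguez Corella and Wachsmuth \cite{DCW} for linear perturbations with coefficients in $L^\infty$. Smooth problems behave differently, since under (G1) and (G2) nonexistence persists under $C^2$-small perturbations. Weighted (PS) conditions go back to Cerami \cite{Cer}, whose weight is a norm. The rounding of relaxed controls on a fixed grid, with an error of first order in the mesh size, is studied in \cite{SBD}, and the approximation of chattering controls by controls of bounded variation in \cite{CGPT}. The closest precedent for our limit formula is the work of M\"uller \cite{Mul} and of Alberti and M\"uller \cite{AM} on sawtooth microstructures in a scalar variational problem, where a similar integral of a cube root appears. Our genericity theorem is a relative of those of Bonnard and Kupka \cite{BK} and of Chitour, Jean and Tr\'elat \cite{CJT} on singular trajectories of generic vector fields. Here the dynamics are arbitrary and only the cost is perturbed.

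Section~\ref{mre} states the results, Section~\ref{exs} gives examples, and Section~\ref{pfs} contains the proofs.

\section{Main results}\label{mre}

\subsection{The weighted (PS)-type condition}

The following assumption is in force throughout.
\begin{description}
\item[(A)] For each $i\in U$, the maps $f(\cdot,\cdot,i)$ and $f^0(\cdot,\cdot,i)$ are of class $C^\infty$ on $\R\times\R^n$, and $h$ is of class $C^\infty$ on $\R^n$. There is $K>0$ such that $|f(t,x,i)|\le K(1+|x|)$ on $[0,T]\times\R^n\times U$.
\end{description}
The Hamiltonian and the Ekeland metric are
\[
H(t,x,p,i)=p\,f(t,x,i)-f^0(t,x,i),\qquad d(u,v)=\big|\{t\mid u(t)\ne v(t)\}\big| .
\]

Let $\cR$ be the set of relaxed controls, that is, of measurable maps $\mu=(\mu_1,\dots,\mu_m)$ on $[0,T]$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$. We identify $i\in U$ with the basis vector $\mathbf e_i$ of $\R^m$, so that $\cU\subset\cR$, and we call the elements of $\cU$ \emph{ordinary}. The state $x^\mu$ and the cost $J(\mu)$ are defined by averaging $f$ and $f^0$ with the weights $\mu_i(t)$. The adjoint arc $p^\mu$ solves
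\[
\dot p=-\sum_i\mu_i\nabla_xH(t,x^\mu,p,i),\qquad p(T)=-\nabla h(x^\mu(T)).
\]
Write $H_i^\mu(t)=H(t,x^\mu(t),p^\mu(t),i)$, and let $M^\mu(t)$ be the set of $i\in U$ that maximize $H^\mu_i(t)$. The error in the (PMP) is
\[
c(\mu)=\int_0^T\Big(\max_iH^\mu_i(t)-\sum_i\mu_i(t)H_i^\mu(t)\Big)dt .
\]
In this notation, the (PS)-type condition of \cite[Definition 2.1]{CDZ} at a level $C$ says that every sequence in $\cU$ with $J(u_k)\to C$ and $c(u_k)\to0$ has a subsequence converging in $(\cU,d)$.

\begin{definition}\label{wps}
The problem $(P)$ satisfies the weighted (PS)-type condition at a level $C$ if every sequence $\{u_k\}\subset\cU$ such that
\[
J(u_k)\to C,\qquad \big(1+N(u_k)\big)^2c(u_k)\to0
\]
has a subsequence converging in $(\cU,d)$. Here $(+\infty)\cdot0=0$.
\end{definition}

We recall some standard facts on relaxation \cite{Warga}. The set $\cR$ is compact and metrizable for the weak$^*$ topology of $L^\infty$, and $\cU$ is dense in it. One has $\mu_k\wto\mu$ if and only if the primitives converge uniformly. In that case $x^{\mu_k}\to x^\mu$ and $p^{\mu_k}\to p^\mu$ uniformly, so $J$ and $c$ are continuous on $\cR$. Hence the set
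\[
\cR_*=\{\mu\in\cR\mid J(\mu)=V\}
\]
of optimal relaxed controls is nonempty. The (PMP) says that $c=0$ on $\cR_*$. Finally, if ordinary controls $u_k$ converge weakly to an ordinary control $u$, then
\begin{equation}\label{ws}
d(u_k,u)=T-\int_0^T\mathbf e_{u_k(t)}\cdot\mathbf e_{u(t)}\,dt\to0 .
\end{equation}

To state the nondegeneracy conditions, we use the extended state $y=(t,x,x^0)\in\R^{n+2}$ and the vector fields
\[
X_i(y)=\big(1,f(t,x,i),f^0(t,x,i)\big),\qquad i\in U .
\]
Let $y^\mu$ solve $\dot y=\sum_i\mu_iX_i(y)$, $y(0)=(0,x_0,0)$. With $[X,Z]=DZ\,X-DX\,Z$, put
\[
\kappa^\mu_{ij}(t)=\big(0,-p^\mu(t),1\big)\cdot\big[X_i-X_j,[X_i,X_j]\big](y^\mu(t)).
\]
This coefficient is symmetric in $i$ and $j$. It is the one in Kelley's test for singular arcs \cite{Kel}.
\begin{description}
\item[(G1)] For every $\mu\in\cR_*$ and a.e. $t$, the set $M^\mu(t)$ has at most two elements.
\item[(G2)] For every $\mu\in\cR_*$ and $i\ne j$, one has $\kappa_{ij}^\mu(t)\ne0$ for a.e. $t$ such that $\mu_i(t)\mu_j(t)>0$.
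\end{description}
Condition (G1) is automatic if $m=2$. It weakens hypothesis (H) of \cite[Proposition 2.1]{CDZ}, which allows one maximizer only and thereby excludes sliding.

\subsection{Main results}

\begin{theorem}\label{main}
Assume (A), (G1) and (G2). Then $(P)$ satisfies the weighted (PS)-type condition at the level $V$. Moreover, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The problem $(P)$ has an optimal pair.
\item[(b)] $V_N-V=o(N^{-2})$ as $N\to\infty$.
\item[(c)] $V$ is the infimum of $J$ over the ordinary controls that satisfy the (PMP).
\item[(d)] There are problems with the same $T$ and $U$, each satisfying (A) and having an optimal pair, whose initial states converge to $x_0$ and whose data converge to $(f,f^0,h)$ in $C^2$ on compact sets.
\end{enumerate}
\end{theorem}

The next theorem measures the loss of compactness. For $\mu\in\cR_*$, set
\[
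\sigma^\mu(t)=\Big(\max\{\kappa_{ij}^\mu(t),0\}\,\mu_i(t)^2\mu_j(t)^2\Big)^{1/3}
\quad\text{if }M^\mu(t)=\{i,j\},\ i\ne j,
\]
and $\sigma^\mu(t)=0$ otherwise. Define
\[
L(\mu)=\int_0^T\sigma^\mu(t)\,dt,\qquad L_*=\inf_{\mu\in\cR_*}L(\mu).
\]

\begin{theorem}\label{asym}
Assume (A) and (G1). Then
\begin{equation}\label{limit}
\lim_{N\to\infty}N^2(V_N-V)=\frac{L_*^3}{6}.
\end{equation}
Let $u_N$ attain $V_N$, and let $\mu$ be the weak limit of a subsequence. Then $\mu\in\cR_*$ and $L(\mu)=L_*$. If $L_*>0$, then along this subsequence, for every $s\in[0,T]$,
\begin{equation}\label{dens}
\frac1N\,\#\{\text{switching times of $u_N$ in }[0,s]\}\to\frac1{L_*}\int_0^s\sigma^\mu(t)\,dt .
\end{equation}
\end{theorem}

The implication from (a) to (b) needs no nondegeneracy.

\begin{proposition}\label{univ}
Assume (A). If $(P)$ has an optimal pair, then $V_N-V=o(N^{-2})$.
\end{proposition}

We now turn to genericity. Let $\Pi$ be the finite-dimensional space of functions $\pi(t,x,i)$ that are, for each $i\in U$, polynomials of degree at most $2n+1$ in $t$ and of degree at most $2$ in $x$.

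\begin{theorem}\label{gen}
Let $f$ and $f^0$ be as in (A). For Lebesgue-almost every $\pi\in\Pi$, the following holds for every $x_0\in\R^n$ and every $h\in C^\infty(\R^n)$. The problem with running cost $f^0+\pi$ satisfies (G1) and (G2), and each of its optimal relaxed controls satisfies
\begin{equation}\label{charged}
M^\mu(t)=\{i\in U\mid\mu_i(t)>0\},\qquad\text{a.e. }t\in(0,T).
\end{equation}
\end{theorem}

Fix $\eps>0$ and equip $[-\eps,\eps]^{U\times\mathbb N}$ with the product of the uniform probability measures. For $\gamma$ in this space, put $g_\gamma(t,i)=\sum_{l\ge0}\gamma_{i,l}\,t^l/l!$.

\begin{corollary}\label{nec}
Assume (A), and fix $x_0$ and $h$. For almost every $\gamma$, and then for almost every $\pi\in\Pi$, the problem with running cost $f^0+g_\gamma+\pi$ has exactly one optimal relaxed control $\mu$. For this problem, each of (a)--(d) is equivalent to each of the following statements.
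\begin{enumerate}
\item[(e)] The (PS)-type condition of \cite{CDZ} holds at the level $V$.
\item[(f)] The set $M^\mu(t)$ has exactly one element for a.e. $t$.
\end{enumerate}
\end{corollary}

Thus the failure of necessity in \cite[Example 3.3]{CDZ} is exceptional.

\begin{remark}
Under (G1), formula \eqref{limit} gives $N^2(V_N-V_{2N})\to L_*^3/8$. So (b) can be expressed through the finite-dimensional problems alone, without knowing $V$.
\end{remark}

\begin{remark}
Unlike the condition of \cite{CDZ}, the weighted condition does not imply existence by itself, because there may be no sequence as in Definition~\ref{wps}. Under (G1) and (G2), such a sequence exists at the level $V$ exactly when an optimal pair does.
\end{remark}

\section{Examples}\label{exs}

In this section $n=1$, $T=1$ and $x_0=0$, and the control values are labeled by the corresponding velocities.

\subsection{Sharpness of the weight}

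\begin{example}\label{ex1}
Let $r$ be smooth, with $r(0)=0$ and $|\dot r|\le1$. Consider
\[
\dot x=u\in\{-1,1\},\qquad J(u)=\int_0^1(x(t)-r(t))^2dt .
\]
Then (G1) and (G2) hold, $V=0$, and
\[
\lim_{N\to\infty}N^2V_N=\frac1{12}\Big(\int_0^1\big(1-\dot r(t)^2\big)^{2/3}dt\Big)^3 .
\]
For $r=0$, the conclusion of Definition~\ref{wps} fails at the level $V$ if the weight $(1+N)^2$ is replaced by any weight that is $o(N^2)$.
\end{example}

\begin{proof}
The only optimal relaxed control has weights $(1\pm\dot r)/2$, and its adjoint arc is zero. The two vector fields differ by $2\partial_x$, so $\kappa=8$ and $\sigma^3=(1-\dot r^2)^2/2$. The formula follows from Theorem~\ref{asym}.

Let $r=0$. For later use, consider the running cost $x^{2q}$, where $q\ge1$ is an integer. Then $V=0$, and no ordinary control attains it. Put $a=1/(2N+1)$. Let $u_N$ start with the value $1$ and switch at $a,3a,\dots,(2N-1)a$. Its state $x$ oscillates between $-a$ and $a$, and its adjoint arc is $p=u_N(x^{2q}-a^{2q})$. Therefore
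\begin{equation}\label{saw}
J(u_N)=\frac{a^{2q}}{2q+1},\qquad c(u_N)=\int_0^1\big(|p|-pu_N\big)dt=\frac{4q\,a^{2q}}{2q+1}.
\end{equation}
For $q=1$ we get $N^2c(u_N)\to1/3$. No subsequence converges in $(\cU,d)$, since its limit would be optimal.
\end{proof}

\subsection{The role of the nondegeneracy conditions}

\begin{example}
Condition (G2) cannot be omitted from Theorem~\ref{main}.
\end{example}

\begin{proof}
Take $\dot x=u\in\{-1,1\}$ and $J(u)=\int_0^1x^4dt$. Condition (G1) holds, and there is no optimal pair. By \eqref{saw} with $q=2$, both $V_N-V$ and $c(u_N)$ are $O(N^{-4})$. So (b) holds, and the weighted (PS)-type condition fails.
\end{proof}

\begin{example}
Condition (G1) cannot be omitted from Theorem~\ref{asym}.
\end{example}

\begin{proof}
In \cite[Example 3.2]{CDZ}, one has $\dot x=u\in\{\pm1,\pm2\}$ and
\[
J(u)=\int_0^1x^2dt+x(1)^2\big(2-x(1)\big).
\]
Both terms are nonnegative, and $V=0$. Every optimal relaxed control has $x=p=0$. All four control values are then maximizers, so $L_*=0$. On the other hand, an interval of length $\ell$ on which $u$ is constant contributes at least $\ell^3/12$ to the cost. Hence $V_N\ge1/(12(N+1)^2)$.
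\end{proof}

\section{Proofs of the main results}\label{pfs}

\subsection{Two expansions of the cost}

All relaxed trajectories stay in a fixed ball. After multiplication by cutoff functions, we may therefore assume, until Section~\ref{secgen}, that $f$, $f^0$ and $h$ have compact support. The letter $C$ denotes constants depending only on the data. We regard vector fields as first order differential operators and write $X_{\mu(t)}=\sum_i\mu_i(t)X_i$.

Let $W^\mu_t(y)$ be the value of $h(x)+x^0$ at time $T$ along the solution of $\dot y=X_{\mu}(y)$ that equals $y$ at time $t$. The $y$-derivatives of $W_t^\mu$ of each positive order are bounded and Lipschitz in $t$, uniformly in $\mu$, and $\partial_tW_t^\mu=-X_{\mu(t)}W_t^\mu$. Hence, if $D$ is a linear combination of products of the $X_i$, then for $\mu,\nu\in\cR$ and a.e. $t$,
\begin{equation}\label{chain}
\frac d{dt}\,(DW_t^\mu)(y^\nu(t))=\big((X_{\nu(t)}D-DX_{\mu(t)})W_t^\mu\big)(y^\nu(t)).
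\end{equation}
Taking the identity for $D$ and integrating, we obtain
\begin{equation}\label{incr}
J(\nu)-J(\mu)=\int_0^T\big((X_{\nu(t)}-X_{\mu(t)})W_t^\mu\big)(y^\nu(t))\,dt .
\end{equation}

Write $\langle D\rangle^\mu(t)=(DW_t^\mu)(y^\mu(t))$. The gradient of $W_t^\mu$ with respect to $(x,x^0)$ at $y^\mu(t)$ is $(-p^\mu(t),1)$. When a pair $i\ne j$ is fixed, we put $G=X_i-X_j$, $B=[X_j,X_i]$, and
\[
\phi^\mu=\langle G\rangle^\mu=H_j^\mu-H_i^\mu,\quad
\omega^\mu=\langle B\rangle^\mu,\quad
\alpha^\mu=\langle[X_j,B]\rangle^\mu,\quad
\kappa^\mu=\langle[B,G]\rangle^\mu=\kappa_{ij}^\mu .
\]
These four vector fields have no $t$-component. So the four quantities are smooth functions of $(t,x^\mu(t),p^\mu(t))$, and they converge uniformly when the controls converge weakly. At almost every time at which $\mu_i=\theta$ and $\mu_j=1-\theta$, we have $X_\mu=X_j+\theta G$, and \eqref{chain} gives
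\begin{equation}\label{ode}
\dot\phi^\mu=\omega^\mu,\qquad\dot\omega^\mu=\alpha^\mu-\theta\kappa^\mu .
\end{equation}

The first lemma is the second variation in Goh's variables \cite{Goh}. We need a remainder that is uniform in the reference control; see \cite{ABDL} for related estimates.

\begin{lemma}\label{second}
There is a constant $C_0$ with the following property. Let $\mu\in\cR$ satisfy $\mu_i=\theta$ and $\mu_j=1-\theta$ on $I=[a,b]$. Let $Y$ be Lipschitz on $I$, with $Y(a)=Y(b)=0$ and $0\le\theta+\dot Y\le1$. Put $\nu=\mu+\dot Y(\mathbf e_i-\mathbf e_j)$ on $I$ and $\nu=\mu$ elsewhere. Then
\[
\Big|J(\nu)-J(\mu)-\int_I\Big(-\omega^\mu Y+\frac12\kappa^\mu Y^2\Big)dt\Big|\le C_0|I|\int_IY^2dt .
\]
\end{lemma}

\begin{proof}
Write $\{D\}=(DW_t^\mu)(y^\nu(t))$. By \eqref{chain}, its derivative on $I$ is $\{[X_\mu,D]\}+\dot Y\{GD\}$. Moreover, $[X_\mu,G]=B$ and $[X_\mu,G^2]=BG+GB$. Integrating \eqref{incr} by parts three times, we find
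\begin{align*}
J(\nu)-J(\mu)&=\int_I\dot Y\{G\}=-\int_IY\{B\}-\int_IY\dot Y\{G^2\}\\
&=-\int_IY\{B\}+\frac12\int_IY^2\{BG+GB\}-\frac16\int_IY^3\frac d{dt}\{G^3\}.
\end{align*}
The function $\xi=y^\nu-y^\mu-YG(y^\mu)$ vanishes at $a$ and satisfies $|\dot\xi|\le C(|\xi|+|Y|)$. Hence $|\xi|\le C\int_I|Y|$ on $I$. By Taylor's formula,
\[
\{B\}=\omega^\mu+Y\langle GB\rangle^\mu+O\Big(Y^2+\int_I|Y|\Big),\qquad
\{BG+GB\}=\langle BG+GB\rangle^\mu+O(|I|).
\]
We conclude by using $\langle BG-GB\rangle^\mu=\kappa^\mu$, $|Y|\le|I|$ and $(\int_I|Y|)^2\le|I|\int_IY^2$.
\end{proof}

The second expansion allows any number of control values. Let $\nu=\mu$ outside $I=[a,b]$, and put
\[
S_i(\nu)=\int_I\nu_i\,dt,\qquad S_{ij}(\nu)=\iint_{a<s<t<b}\nu_i(s)\nu_j(t)\,ds\,dt .
\]
With $\varphi=W_b^\mu$, we have $J(\nu)=\varphi(y^\nu(b))$. Three applications of the fundamental theorem of calculus give
\begin{equation}\label{chen}
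J(\nu)=\Big(\varphi+\sum_iS_i(\nu)X_i\varphi+\sum_{i,j}S_{ij}(\nu)X_iX_j\varphi\Big)(y^\mu(a))+\mathcal E(\nu),
\end{equation}
where
\[
\mathcal E(\nu)=\iiint_{a<s_1<s_2<s_3<b}\big(X_{\nu(s_1)}X_{\nu(s_2)}X_{\nu(s_3)}\varphi\big)(y^\nu(s_1))\,ds_1\,ds_2\,ds_3 .
\]
Since $|y^\nu-y^\mu|\le C\|\nu-\mu\|_{L^1(I)}$, we have
\begin{equation}\label{rem}
|\mathcal E(\nu)-\mathcal E(\mu)|\le C|I|^2\|\nu-\mu\|_{L^1(I)} .
\end{equation}
The next proof reads the $S_{ij}$ as probabilities of inequalities between independent random variables, as in \cite{AV}.

\begin{lemma}\label{round}
Let $\mu\in\cR$ and let $I\subset[0,T]$ be an interval. One can replace $\mu$ on $I$ by an ordinary control with at most $m^2$ intervals of constancy, in such a way that the $S_i$ are unchanged and the cost changes by at most
$C|I|^2\min_j\int_I(1-\mu_j)\,dt$.
\end{lemma}

\begin{proof}
Consider the measures $\lambda_i=\mu_i\,dt$ on $I$. Their masses are the $S_i$, and
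\[
S_{ij}=\int\lambda_j\big((s,+\infty)\big)\,d\lambda_i(s),\qquad i\ne j .
\]
The mean of a bounded map into $\R^{m-1}$ lies in the convex hull of its values on any set of full measure. By Carath\'eodory's theorem, we can therefore replace $\lambda_1$ by a measure with at most $m$ atoms, the same mass, and the same $S_{1j}$ for $j\ne1$. Do the same with $\lambda_2,\dots,\lambda_m$ in turn, always avoiding the atoms already chosen. No two of the measures ever share an atom. So $S_{ij}+S_{ji}=S_iS_j$ at each stage, and all $S_{ij}$ with $i\ne j$ are preserved.

Now read the atoms from left to right. For each atom of $\lambda_i$, use the value $i$ during a time equal to its mass. The resulting control $\nu$ has the same $S_i$ and $S_{ij}$ as $\mu$; recall that $S_{ii}=S_i^2/2$. Also $\|\nu-\mu\|_{L^1(I)}\le4\int_I(1-\mu_j)$ for every $j$. The estimate follows from \eqref{chen} and \eqref{rem}.
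\end{proof}

\begin{proof}[Proof of Proposition~\ref{univ}]
Let $u$ be optimal. Divide $[0,T]$ into $k$ equal intervals and apply Lemma~\ref{round} on each of them in turn. This gives
\[
V_{m^2k}-V\le\frac C{k^2}\sum_I\min_j\big|\{t\in I\mid u(t)\ne j\}\big| .
\]
For any step function $v$, the sum is at most $d(u,v)+N(v)T/k$. Step functions are dense in $(\cU,d)$, so the sum tends to $0$. Since $V_N$ is nonincreasing, the result follows.
\end{proof}

We shall also need Goh's condition \cite{Goh} on an arbitrary measurable set of times.

\begin{lemma}\label{goh}
If $\mu\in\cR_*$, then $\mu_i\mu_j\langle[X_i,X_j]\rangle^\mu=0$ a.e., for all $i,j\in U$.
\end{lemma}

\begin{proof}
Let $t\in(0,T)$ be a Lebesgue point of $\mu$, and let $\prec$ be a total order on $U$. On $[t,t+\ell]$, let $\nu$ use each value $i$ once, during the time $S_i(\mu)$, in the order $\prec$. By \eqref{chen} and \eqref{rem},
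\[
0\le J(\nu)-J(\mu)=\frac{\ell^2}2\sum_{i\prec j}\mu_i(t)\mu_j(t)\langle[X_i,X_j]\rangle^\mu(t)+o(\ell^2).
\]
Reversing the order changes the sign of the sum, so the sum vanishes for every order. Compare two orders that differ by the exchange of two adjacent elements $i$ and $j$.
\end{proof}

\subsection{The upper bound}\label{secup}

Fix $\mu\in\cR_*$; we omit the superscript $\mu$. For $i\ne j$, the set
\[
O_{ij}=\{t\in[0,T]\mid M(t)\subset\{i,j\}\}
\]
is relatively open. Almost everywhere on it, the (PMP) gives $\mu_i=\theta$ and $\mu_j=1-\theta$, with $\theta=0$ where $\phi>0$ and $\theta=1$ where $\phi<0$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So \eqref{ode} gives
\begin{equation}\label{sing}
\phi=\omega=\alpha-\theta\kappa=0\qquad\text{a.e. on }O_{ij}\cap\{0<\theta<1\}.
\end{equation}

Let $I=[a,b]\subset O_{ij}$. Let $A$ be the interval of length $\int_I\theta$ centered at the barycenter of the measure $\theta\,dt$ on $I$; it is empty if $\int_I\theta=0$. Since $0\le\theta\le1$, we have $A\subset I$. The \emph{pulse} on $I$ is the control equal to $i$ on $A$ and to $j$ on $I\setminus A$. The functions
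\[
Y_I(t)=\int_a^t(\mathbf 1_A-\theta)\,ds,\qquad\widetilde Y_I(t)=\int_a^tY_I\,ds
\]
vanish at both ends of $I$. Let $\mu'\in\cR$ agree with $\mu$ on $I$. By Lemma~\ref{second}, \eqref{ode} and an integration by parts, replacing $\mu'$ on $I$ by the pulse changes the cost by $\Delta(I,\mu')+O(|I|^4)$, where
\begin{equation}\label{pulse}
\Delta(I,\mu')=\int_I\Big((\alpha^{\mu'}-\theta\kappa^{\mu'})\widetilde Y_I+\frac12\kappa^{\mu'}Y_I^2\Big)dt .
\end{equation}
Both $|\widetilde Y_I|$ and $Y_I^2$ are at most $|I|^2$. Thus $|\Delta(I,\mu')|\le C|I|^3$.

\begin{lemma}\label{cell}
For a.e. $t\in O_{ij}$, as the interval $I\ni t$ shrinks to $t$,
\[
\frac{\Delta(I,\mu)}{|I|^3}\to\frac{\kappa(t)\theta(t)^2(1-\theta(t))^2}{24}=\frac{\sigma(t)^3}{24}.
\]
In particular, $\kappa\ge0$ a.e. on $O_{ij}\cap\{0<\theta<1\}$.
\end{lemma}

\begin{proof}
Let $t$ be a Lebesgue point of $\theta$, and put $\theta_0=\theta(t)$. The functions $s\mapsto Y_I(a+|I|s)/|I|$ converge uniformly on $[0,1]$ to
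$Y_0(s)=\int_0^s(\mathbf 1_{A_0}-\theta_0)$,
where $A_0$ has length $\theta_0$ and center $1/2$. One computes $\int_0^1Y_0^2=\theta_0^2(1-\theta_0)^2/12$. If $\theta_0\in\{0,1\}$, then $Y_0=0$. If $0<\theta_0<1$, we may assume by \eqref{sing} that $\alpha(t)=\theta_0\kappa(t)$. In both cases the first term of \eqref{pulse} is $o(|I|^3)$, and the limit follows. It is nonnegative because $\mu$ is optimal, and so it equals $\sigma(t)^3/24$.
\end{proof}

\begin{proposition}\label{upper}
If $\mu\in\cR_*$ and $M^\mu(t)$ has at most two elements for a.e. $t$, then
\[
\limsup_{N\to\infty}N^2(V_N-V)\le\frac{L(\mu)^3}6 .
\]
\end{proposition}

\begin{proof}
{\it Step 1.} Divide $[0,T]$ into $R$ equal closed intervals $Q$. Call $Q$ good if it is contained in some $O_{ij}$, and fix such a pair for it. Let $b_R$ be the total length of the other intervals, and put
\[
s_Q=\Big(\frac1{|Q|}\int_Q\sigma^3dt\Big)^{1/3},\qquad L_R=\sum_Q|Q|s_Q .
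\]
The open sets $O_{ij}$ cover almost all of $[0,T]$, so $b_R\to0$ as $R\to\infty$. Since $\sigma$ is bounded, Lebesgue's differentiation theorem gives $L_R\to L(\mu)$.

{\it Step 2.} Fix $R$ and $\eps>0$, and let $k\to\infty$. Divide each good $Q$ into $\lceil k|Q|(s_Q+\eps)\rceil$ equal cells and use the pulse on each cell. Divide every other $Q$ into $\lceil k|Q|\rceil$ equal cells and use Lemma~\ref{round}. We obtain $u_k\in\cU$ with
\[
N(u_k)\le k\Lambda+O(1),\qquad\Lambda=2L_R+2\eps T+m^2b_R .
\]

Make these replacements one at a time. Each of them preserves the integral of the control over its cell. So the primitive of every intermediate control $\mu'$ is within $O(1/k)$ of that of $\mu$. Hence $\alpha^{\mu'}-\alpha$ and $\kappa^{\mu'}-\kappa$ tend to $0$, uniformly in $t$ and $\mu'$. If the cells of a good $Q$ have length $\ell$, then \eqref{pulse}, Lemma~\ref{cell} and dominated convergence show that their total contribution to the cost is
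\[
\ell^2\Big(\frac1{24}\int_Q\sigma^3dt+o(1)\Big)\le\frac1{k^2}\Big(\frac{|Q|s_Q}{24}+o(1)\Big).
\]
The remaining cells contribute at most $Cb_R/k^2$. Thus
\[
\limsup_{k\to\infty}k^2\big(J(u_k)-V\big)\le\frac{L_R}{24}+Cb_R .
\]

{\it Step 3.} Given $N$, choose $k=N/\Lambda+O(1)$ with $N(u_k)\le N$. Then
\[
\limsup_{N\to\infty}N^2(V_N-V)\le\Lambda^2\Big(\frac{L_R}{24}+Cb_R\Big).
\]
Let $\eps\to0$ and $R\to\infty$.
\end{proof}

\subsection{The lower bound}

A minimizing sequence may approach its weak limit $\mu$ arbitrarily slowly, and the second variation at $\mu$ need not be coercive. So we do not expand the cost around $\mu$. We expand it around each control of the sequence, and construct a relaxed competitor from that control's own adjoint arc. We first locate the times at which this is possible.

\begin{lemma}\label{open}
Let $\mu\in\cR_*$. There is an open set $\Omega\subset(0,T)$ such that $\sigma=0$ a.e. outside $\Omega$, and each point of $\Omega$ has a neighborhood on which, for some $i\ne j$,
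\begin{equation}\label{arc}
M=\{i,j\},\qquad\omega=0,\qquad0<\alpha<\kappa,\qquad\theta=\alpha/\kappa\ \text{ a.e.}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{sing}, almost every $t_0$ with $\sigma(t_0)>0$ lies in some $O_{ij}$, satisfies $0<\alpha(t_0)<\kappa(t_0)$, and is a density point of $\{\phi=0\}$. Near $t_0$, \eqref{ode} gives $\ddot\phi=\alpha>0$ where $\phi>0$, and $\ddot\phi=\alpha-\kappa<0$ where $\phi<0$. If $a<t_0<b$ are zeros of $\phi$ close to $t_0$, then
\begin{equation}\label{zeros}
\int_a^b\dot\phi^2dt=-\int_a^b\phi\,\ddot\phi\,dt\le0 .
\end{equation}
So $\phi=0$ on $[a,b]$, and \eqref{arc} follows there from \eqref{ode}. Let $\Omega$ be the union of these intervals $(a,b)$.
\end{proof}

On $\Omega$ we use the continuous representatives of $\theta$ and $\sigma$. The next proposition uses neither (G1) nor (G2).

\begin{proposition}\label{lower}
Let $u_k\in\cU$ converge weakly to $\mu\in\cR_*$, with $L(\mu)>0$. Then $N(u_k)\to\infty$, and $c(u_k)>0$ for all large $k$.

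Moreover, let $s\in[0,T]$ and $\delta\in(0,1)$, and put $L'=\int_0^s\sigma$ and $L''=\int_s^T\sigma$. There is $R\ge1$ such that, for all large $k$ with $N(u_k)<+\infty$,
\begin{equation}\label{low}
\min\Big\{J(u_k)-V,\ \frac{c(u_k)}2\Big\}\ge\frac{(1-\delta)^9}6
\bigg(\frac{(L'-\delta)_+^3}{(N_k'+2R)^2}+\frac{(L''-\delta)_+^3}{(N_k''+2R)^2}\bigg).
\end{equation}
Here $N_k'$ and $N_k''$ count the switching times of $u_k$ in $[0,s]$ and in $(s,T]$.
\end{proposition}

\begin{proof}
The control $\mu$ is not ordinary, and the controls with a bounded number of switchings form a compact subset of $(\cU,d)$. Hence $N(u_k)\to\infty$. The rest of the proof has five steps.

{\it Step 1. Choice of intervals.}
Choose finitely many nonoverlapping compact intervals in $\Omega\setminus\{s\}$, on each of which \eqref{arc} holds, and which carry all of $\int\sigma$ except at most $\delta/2$. By subdividing them finely, we obtain intervals $I_1,\dots,I_R$, with $R\geq1$, that have the following properties. Denote by $(i_r,j_r)$ the pair attached to $I_r$, and by $\theta_r,\kappa_r,\sigma_r$ the values at its midpoint. Put $\delta_r=\delta\min\{\theta_r,1-\theta_r\}$. Then, on $I_r$ and for $\chi=0,1$,
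\begin{equation}\label{small}
|\kappa-\kappa_r|+2C_0|I_r|<\delta\kappa_r,\qquad
\Big|\frac{\alpha-\chi\kappa}{\kappa_r}-(\theta_r-\chi)\Big|<\delta_r,\qquad|\theta-\theta_r|<\delta_r .
\end{equation}
In addition, the sum of $\sigma_r|I_r|$ over the intervals to the left of $s$ is at least $L'-\delta$, and the sum over those to the right is at least $L''-\delta$.

{\it Step 2. A variation on one interval.}
Fix $r$ and write $I_r=[a,b]$. Let $\nu_k\in\cR$ converge weakly to $\mu$. Suppose that, on $I_r$, each $\nu_k$ is ordinary with values in $\{i_r,j_r\}$. Let $\chi_k$ be the indicator of the value $i_r$, and let $n_k\le+\infty$ be its number of switchings in $(a,b)$. We claim that, for large $k$, there are Lipschitz functions $Y_k$ on $I_r$, vanishing at $a$ and $b$ but not identically, such that
\begin{gather}
0\le\chi_k+\dot Y_k\le1,\qquad\|Y_k\|_\infty\to0,\qquad\omega^{\nu_k}Y_k\ge\kappa_rY_k^2,\label{Y1}\\
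\kappa_r\int_{I_r}Y_k^2dt\ge(1-\delta)^8\frac{\sigma_r^3|I_r|^3}{3(n_k+2)^2}.\label{Y2}
\end{gather}

Put $Z_k=\omega^{\nu_k}/\kappa_r$. By \eqref{arc}, $Z_k\to0$ uniformly on $I_r$. For large $k$, the first two inequalities in \eqref{small} also hold with $\alpha^{\nu_k}$ and $\kappa^{\nu_k}$ in place of $\alpha$ and $\kappa$. So \eqref{ode} gives
\begin{equation}\label{slope}
|\dot Z_k-(\theta_r-\chi_k)|<\delta_r\qquad\text{a.e. on }I_r .
\end{equation}
Define
\begin{gather*}
Y_k^+(t)=\min\Big\{\int_a^t(1-\chi_k),\int_t^b\chi_k\Big\},\qquad
Y_k^-(t)=-\min\Big\{\int_a^t\chi_k,\int_t^b(1-\chi_k)\Big\},\\
Y_k=\max\big\{Y_k^-,\min\{Z_k,Y_k^+\}\big\}.
\end{gather*}
The derivatives of $Y_k^+$, $Y_k^-$ and $Z_k$ lie in $[-\chi_k,1-\chi_k]$, hence so does that of $Y_k$. The function $Y_k$ vanishes at $a$ and $b$, and it lies between $0$ and $Z_k$. This proves \eqref{Y1}.

Let $I'$ be the interval concentric with $I_r$ and of length $(1-\delta)|I_r|$. Since $\chi_k\wto\theta$ and $0<\theta<1$, the functions $Y_k^\pm$ stay away from $0$ on $I'$ as $k\to\infty$. Thus $Y_k=Z_k$ on $I'$ for large $k$. By \eqref{slope}, $Y_k$ is not identically zero.

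To prove \eqref{Y2}, we may assume $n_k<+\infty$. On the part of $I'$ where $\chi_k=1$, we have $\dot Z_k\le-(1-\delta)(1-\theta_r)$. This part consists of at most $(n_k+2)/2$ intervals, and for large $k$ their total length is at least $(1-\delta)\theta_r|I'|$. Likewise, $\dot Z_k\ge(1-\delta)\theta_r$ on the rest of $I'$, which consists of at most $(n_k+2)/2$ intervals of total length at least $(1-\delta)(1-\theta_r)|I'|$.

If $Z$ is monotone with $|\dot Z|\ge v$ on an interval of length $\ell$, then $|Z(t)|\ge v|t-t_*|$ for some $t_*$, and so $\int Z^2\ge v^2\ell^3/12$. By the convexity of $\ell\mapsto\ell^3$,
\[
\int_{I'}Z_k^2dt\ge\frac{(1-\delta)^5|I'|^3}{12}\cdot
\frac{4\big[(1-\theta_r)^2\theta_r^3+\theta_r^2(1-\theta_r)^3\big]}{(n_k+2)^2}.
\]
The bracket equals $\theta_r^2(1-\theta_r)^2$, and \eqref{Y2} follows.

{\it Step 3. Removal of the other control values.}
Let $E_k$ be the set of times that lie in the interior of some $I_r$ and satisfy $u_k(t)\notin\{i_r,j_r\}$. By weak convergence, $|E_k|\to0$. Put $v_k=j_r$ on $E_k\cap I_r$, and $v_k=u_k$ outside $E_k$. Then $v_k\wto\mu$. The number $n_{k,r}$ of switchings of $v_k$ in the interior of $I_r$ is at most that of $u_k$. The states and adjoint arcs of $u_k$ and $v_k$ differ by at most $C|E_k|$.

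By \eqref{arc}, there is $\beta>0$ such that, for large $k$,
\begin{equation}\label{gap}
H^{u_k}_{j_r}-H^{u_k}_l\ge\beta\qquad\text{on }I_r,\ \text{for all $r$ and all }l\notin\{i_r,j_r\}.
\end{equation}
Hence \eqref{incr} gives $J(v_k)-J(u_k)\le(-\beta+C|E_k|)|E_k|\le0$ for large $k$.

{\it Step 4. The cost.}
Starting from $v_k$, apply the variation of Step 2 on $I_1$, then on $I_2$, and so on. By \eqref{Y1}, each new sequence of controls still converges weakly to $\mu$, so Step 2 applies to it. By Lemma~\ref{second}, \eqref{small} and \eqref{Y1}, the $r$th variation lowers the cost by at least
\[
\Big(\kappa_r-\frac{1+\delta}2\kappa_r\Big)\int_{I_r}Y_k^2dt=\frac{1-\delta}2\,\kappa_r\int_{I_r}Y_k^2dt .
\]
The final cost is at least $V$. Therefore
\begin{equation}\label{lowJ}
J(u_k)-V\ge\frac{(1-\delta)^9}6\sum_r\frac{\sigma_r^3|I_r|^3}{(n_{k,r}+2)^2}.
\end{equation}

{\it Step 5. The error in the (PMP).}
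This time, let $Y_k$ be given on every $I_r$ by Step 2 applied to $v_k$ itself. Put $\nu_k=v_k+\dot Y_k(\mathbf e_{i_r}-\mathbf e_{j_r})$ on $I_r$, and $\nu_k=u_k$ elsewhere. By \eqref{gap} and an integration by parts,
\[
c(u_k)\ge\int_0^T\Big(\sum_l\nu_{k,l}H_l^{u_k}-H^{u_k}_{u_k(t)}\Big)dt
\ge\beta|E_k|+\sum_r\int_{I_r}Y_k\,\dot\phi^{u_k}dt .
\]
The derivative $\dot\phi^{u_k}$ is bounded, and on $I_r\setminus E_k$ it equals $\omega^{u_k}=\omega^{v_k}+O(|E_k|)$. So, for large $k$,
\begin{equation}\label{lowc}
c(u_k)\ge\big(\beta-C\|Y_k\|_\infty\big)|E_k|+\sum_r\int_{I_r}\omega^{v_k}Y_k\,dt\ge\sum_r\kappa_r\int_{I_r}Y_k^2dt>0 .
\end{equation}

Finally, H\"older's inequality gives $\sum a_r^3/b_r^2\ge(\sum a_r)^3/(\sum b_r)^2$ for positive numbers. Apply it with $a_r=\sigma_r|I_r|$ and $b_r=n_{k,r}+2$, separately on each side of $s$. Then \eqref{lowJ}, \eqref{lowc} and \eqref{Y2} yield \eqref{low}.
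\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{asym}}

\begin{proof}[Proof of Theorem~\ref{asym}]
By (G1) and Proposition~\ref{upper},
\[
\limsup_{N\to\infty}N^2(V_N-V)\le L_*^3/6 .
\]
Let a subsequence of $\{u_N\}$ converge weakly to $\mu$. Since $V_N\to V$, we have $\mu\in\cR_*$. Along this subsequence,
\[
\liminf N^2(V_N-V)\ge L(\mu)^3/6\ge L_*^3/6 .
\]
This is trivial if $L(\mu)=0$, and otherwise it follows from \eqref{low} with $s=T$ and $\delta\to0$. Hence $L(\mu)=L_*$. Every subsequence has a weakly convergent subsequence, so \eqref{limit} holds.

Let $L_*>0$, and let $\lambda\in[0,1]$ be a cluster value of the left-hand side of \eqref{dens}. From \eqref{low} and \eqref{limit} we get
\[
(L'+L'')^3\ge\frac{(L')^3}{\lambda^2}+\frac{(L'')^3}{(1-\lambda)^2},
\]
where a fraction with zero numerator is read as $0$. The minimum of the right-hand side over $\lambda\in[0,1]$ is $(L'+L'')^3$, and it is attained only at $\lambda=L'/(L'+L'')$. This proves \eqref{dens}.
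\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\it Step 1.} Let $\mu\in\cR_*$. By (G1), (G2) and Lemma~\ref{cell}, $\sigma^\mu>0$ at almost every time at which $\mu$ charges more than one value. Hence
\begin{equation}\label{iff}
\mu\text{ is ordinary}\quad\Longleftrightarrow\quad L(\mu)=0 .
\end{equation}
By Theorem~\ref{asym}, the infimum $L_*$ is attained. So \eqref{limit} and \eqref{iff} show that (a) and (b) are equivalent.

{\it Step 2.} Let $\{u_k\}$ be as in Definition~\ref{wps}, with $C=V$. After passing to a subsequence, $u_k\wto\mu\in\cR_*$. Suppose that $L(\mu)>0$. By Proposition~\ref{lower}, $c(u_k)>0$ for large $k$, and hence $N(u_k)<+\infty$. Then \eqref{low} with $s=T$ gives
\[
\liminf_{k\to\infty}N(u_k)^2c(u_k)\ge L(\mu)^3/3>0,
\]
a contradiction. So $\mu$ is ordinary, and $d(u_k,\mu)\to0$ by \eqref{ws}. This is the weighted (PS)-type condition. Applied to sequences with $c(u_k)=0$, it shows that (c) implies (a). It is clear that (a) implies (c) and (d).

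{\it Step 3.} Assume (d), and let $u_k$ be optimal for the $k$th problem. We may assume $u_k\wto\mu$. The cost functionals converge to $J$ uniformly on $\cR$, so $\mu\in\cR_*$. Let $\phi_k,\alpha_k,\kappa_k$ be computed from $u_k$ and the data of the $k$th problem. They involve derivatives of order at most two, so they converge uniformly to $\phi^\mu,\alpha^\mu,\kappa^\mu$. The same holds for the Hamiltonians.

Suppose that $\mu$ is not ordinary. By \eqref{iff} and Lemma~\ref{open}, \eqref{arc} holds on a compact interval $I$ of positive length. For large $k$, the (PMP) forces $u_k$ to take only the values $i$ and $j$ on $I$, and $0<\alpha_k<\kappa_k$ there. By \eqref{ode}, $\phi_k\ddot\phi_k\ge0$ and $\ddot\phi_k\ne0$ a.e. on $I$. The identity in \eqref{zeros} shows that $\phi_k$ has at most one zero in $I$. So $u_k$ switches at most once in $I$, and its weak limit is ordinary on $I$. This contradicts \eqref{arc}. Hence (a) holds.
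\end{proof}

\subsection{Proofs of Theorem \ref{gen} and Corollary \ref{nec}}\label{secgen}

If one of the conclusions of Theorem~\ref{gen} fails, then a system with $r$ inputs reproduces $r+1$ of the perturbing polynomials on a set of positive measure. The next lemma will show that this rarely happens. Its proof follows the idea of the inversion algorithm for control systems \cite{Hir}, but needs no constant rank assumption and no regularity of the inputs.

\begin{lemma}\label{track}
Let $\mathcal O\subset\R^{n_0}$ be open, let $Z_0,\dots,Z_r$ be smooth vector fields on $\mathcal O$, and let $\Gamma:\mathcal O\to\R^q$ be smooth. For every $k\ge0$ there are countably many smooth submanifolds of $\mathcal O\times(\R^q)^{k+1}$, of dimension at most $n_0+rk$, with the following property.

Let $z:[0,T]\to\R^{n_0}$ be Lipschitz, let $\eta:[0,T]\to\R^q$ be smooth, and let $E\subset[0,T]$ be measurable. Suppose that, a.e. on $E$,
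\[
z\in\mathcal O,\qquad\dot z\in Z_0(z)+\operatorname{span}\{Z_1(z),\dots,Z_r(z)\},\qquad\Gamma(z)=\eta .
\]
Then, for a.e. $t\in E$, the point $\zeta_k(t)=(z(t),\eta(t),\dots,\eta^{(k)}(t))$ lies in one of these submanifolds.
\end{lemma}

\begin{proof}
We argue by induction on $k$. We require in addition that, for each of the submanifolds $\Sigma$ and each $\zeta=(z,\eta_0,\dots,\eta_k)\in\Sigma$, the space
\[
\mathcal A(\Sigma,\zeta)=\Big\{(v,w)\in\R^r\times\R^q\ \Big|\ \Big(\sum_{l=1}^rv_lZ_l(z),0,\dots,0,w\Big)\in T_\zeta\Sigma\Big\}
\]
have dimension at most $r$. For $k=0$, take the graph of $\Gamma$.

Let $\Sigma$ be one of the submanifolds at the stage $k$. After covering it by countably many open pieces, we may assume that it is the zero set of a submersion $F$. At almost every $t\in E$ with $\zeta_k(t)\in\Sigma$, the derivative of $F\circ\zeta_k$ vanishes. So $w=\eta^{(k+1)}(t)$ and some $v\in\R^r$ solve, at $\zeta=\zeta_k(t)$, a linear system
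\begin{equation}\label{lin}
\mathsf P(\zeta)v+\mathsf Q(\zeta)w=\mathsf R(\zeta).
\end{equation}
Its coefficients are smooth and depend only on $F$ and the $Z_l$, and the kernel of $(\mathsf P,\mathsf Q)$ is $\mathcal A(\Sigma,\zeta)$. At the point $\zeta_k(t)$, let $\rho$ be the rank of $\mathsf P$, and $\rho+\tau$ that of $(\mathsf P,\mathsf Q)$. The induction hypothesis gives
\begin{equation}\label{rank}
q-\tau\le\rho\le r .
\end{equation}

Choose a minor of $\mathsf P$ of order $\rho$ that is nonzero at this point. On the open set where it is nonzero, use its rows to eliminate the corresponding $\rho$ unknowns $v_l$ from the other equations of \eqref{lin}. At $\zeta_k(t)$, the resulting equations do not contain $v$ at all, and they have rank $\tau$ in $w$. Select $\tau$ independent ones and discard their terms in $v$. This gives a system $\mathsf Q'(\zeta)w=\mathsf R'(\zeta)$ with smooth coefficients. Let $\Sigma'$ be the open subset of $\Sigma$ on which the minor is nonzero and $\mathsf Q'$ has rank $\tau$. Then
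\[
\widehat\Sigma=\{(\zeta,w)\in\Sigma'\times\R^q\mid\mathsf Q'(\zeta)w=\mathsf R'(\zeta)\}
\]
is a submanifold that contains $\zeta_{k+1}(t)$. By \eqref{rank}, its dimension is $\dim\Sigma+q-\tau\le\dim\Sigma+r$.

Let $(v,w')\in\mathcal A(\widehat\Sigma,(\zeta,w))$. Projecting onto $\Sigma$ gives $\mathsf P(\zeta)v=0$, and $\mathsf P$ has rank at least $\rho$ on $\Sigma'$. If $v=0$, then $\mathsf Q'(\zeta)w'=0$. Hence
\[
\dim\mathcal A(\widehat\Sigma,(\zeta,w))\le(r-\rho)+(q-\tau)\le r .
\]
There are only finitely many choices of the minor and of the selected equations. So only finitely many $\widehat\Sigma$ arise from $\Sigma$, whatever $z$, $\eta$ and $t$ are. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gen}]
{\it Step 1. Reduction to four cases.}
Suppose that, for some $x_0$ and $h$, an optimal relaxed control $\mu$ of the problem with running cost $f^0+\pi$ violates (G1), (G2) or \eqref{charged}. Below, $H$ and the $X_i$ refer to this problem. There is a set $E$ of positive measure on which $\cS=\{i\mid\mu_i(t)>0\}$ is constant and one of the following holds, with fixed indices. We write $r=\#\cS-1$, fix $j\in\cS$, and denote by $f_s$ the $s$th component of $f$ along the trajectory.
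\begin{enumerate}
\item[1.] Some $l\notin\cS$ belongs to $M^\mu(t)$.
\item[2.] $r\ge1$, and the velocities $f(t,x^\mu(t),i)$, $i\in\cS$, all coincide.
\item[3.] $r\ge2$, and $g_s:=f_s(t,x,i)-f_s(t,x,j)\ne0$ for some $i\in\cS$ and some $s$.
\item[4.] $\cS=\{i,j\}$, $g_s\ne0$ for some $s$, and $\kappa_{ij}^\mu=0$.
\end{enumerate}
There are finitely many choices of the indices. It suffices to show that each choice confines $\pi$ to a null set that does not depend on $x_0$ and $h$.

{\it Step 2. Solving for some coefficients of $\pi$.}
Let $\mathcal Q$ be the space of functions of $(x,i)$ that are polynomials of degree at most two in $x$. In each case we select $q$ linearly independent elements of $\mathcal Q$ and complete them to a basis. In this basis, the coefficients of $\pi$ are polynomials in $t$ of degree at most $k=2n+1$. Let $\eta(t)\in\R^q$ be the coefficients of the selected elements. The other coefficients form a point $\pi'$ in a space of dimension $\dim\Pi-q(k+1)$. We claim that, a.e. on $E$,
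\begin{equation}\label{out}
\eta(t)=\Gamma(z(t)),\qquad z(t)=(t,x^\mu(t),p^\mu(t),\pi'),
\end{equation}
where $\Gamma$ is smooth on an open set and is determined by $f$, $f^0$ and the choices made. Write $\mathbf 1_e\in\mathcal Q$ for the indicator of the control value $e$.

In Case 1, select the $\mathbf 1_e$ with $e\in(\cS\cup\{l\})\setminus\{j\}$, so that $q=r+1$. The equations $H_e^\mu=H_j^\mu$ give \eqref{out}.

In Case 2, select $\mathbf 1_i$ for one $i\in\cS\setminus\{j\}$, so that $q=1$. The equation $H_i^\mu=H_j^\mu$ gives \eqref{out} and does not involve $p^\mu$. In this case we omit $p^\mu$ from $z$.

In the two other cases, we use that $G=X_i-X_j$ has no $t$-component and that no vector field depends on $x^0$.

In Case 3, take $l\in\cS\setminus\{i,j\}$. Select $x_s\mathbf 1_l$ and the $\mathbf 1_e$ with $e\in\cS\setminus\{j\}$, so that $q=r+1$. By Lemma~\ref{goh}, $\langle[G,X_l-X_j]\rangle^\mu=0$ a.e. on $E$. The coefficients of the $\mathbf 1_e$ do not enter this bracket. If $\eta_*$ is the coefficient of $x_s\mathbf 1_l$, the equation has the form
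\[
\Theta(z(t))+\eta_*(t)\,g_s=0
\]
with $\Theta$ smooth. It determines $\eta_*(t)$. The equations $H_e^\mu=H_j^\mu$ then determine the other components of $\eta(t)$.

In Case 4, note that $G^2(x_s^2)=2g_s^2+2x_sG^2(x_s)$. After shrinking $E$, we can thus choose $w\in\{x_s,x_s^2\}$ with $G^2w\ne0$ on $E$. The function $G^2w$ depends only on $f$. Select $\mathbf 1_i$ and the function $w$, taken independent of the control value. Then $q=2=r+1$. The coefficient of $\mathbf 1_i$ does not enter $[G,[G,X_j]]$. If $\eta_*$ is the coefficient of $w$, the equation $\kappa_{ij}^\mu=0$ has the form
\[
\Theta(z(t))+\eta_*(t)\,G^2w=0
\]
with $\Theta$ smooth. Together with $H_i^\mu=H_j^\mu$, it gives \eqref{out}.

{\it Step 3. Counting dimensions.}
In Cases 1, 3 and 4, we have a.e. on $E$
\[
\dot z=\sum_{e\in\cS}\mu_e\,\big(1,\ f(t,x,e),\ -\nabla_xH(t,x,p,e),\ 0\big).
\]
The right-hand side depends on the polynomials $\eta$ only through the value $\eta(t)$, which we replace by $\Gamma(z(t))$. Since $\sum_{e\in\cS}\mu_e=1$, Lemma~\ref{track} applies with $r$ inputs and $q=r+1$. In Case 2, we have $\dot x=f(t,x,j)$ a.e. on $E$. So Lemma~\ref{track} applies with $q=1$ and with $r$ replaced by $0$.

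In every case, $(z(t),\eta(t),\dots,\eta^{(k)}(t))$ lies, for some $t$, in one of countably many fixed manifolds. Their dimensions are at most
\[
2n+1+\dim\Pi-(r+1)(k+1)+rk=\dim\Pi-r-1<\dim\Pi .
\]
By Taylor's formula, $\pi$ is a smooth function of this point. Hence $\pi$ lies in a countable union of smooth images of manifolds of dimension less than $\dim\Pi$. This union is a null set, and it does not depend on $x_0$ or $h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{nec}]
Uniqueness follows from a standard concavity argument, in the spirit of Ma\~n\'e \cite{Mane}. The value $V(\gamma,\pi)$ is continuous, and it is a minimum of functions that are affine in each $\gamma_{i,l}$. By Fubini's theorem, for almost every $\gamma$ and then almost every $\pi$, all the partial derivatives $\partial V/\partial\gamma_{i,l}$ exist. At such a point, every $\mu\in\cR_*$ satisfies
\[
\frac1{l!}\int_0^Tt^l\mu_i(t)\,dt=\frac{\partial V}{\partial\gamma_{i,l}},\qquad i\in U,\ l\ge0 .
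\]
These moments determine $\mu$. So $\cR_*$ has one element $\mu$. By Theorem~\ref{gen}, applied to $f^0+g_\gamma$, we may also assume (G1), (G2) and \eqref{charged}. Then (a)--(d) are equivalent by Theorem~\ref{main}.

Statement (a) means that $\mu$ is ordinary. By \eqref{charged}, this is equivalent to (f). Every minimizing sequence $\{u_k\}\subset\cU$ converges weakly to $\mu$, and so $c(u_k)\to c(\mu)=0$. If $\mu$ is ordinary, each such sequence converges in $(\cU,d)$ by \eqref{ws}, which gives (e). Conversely, under (e) such a sequence has a subsequence converging in $(\cU,d)$, and so $\mu$ is ordinary.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV} H. Abels and \`E. B. Vinberg, \emph{On free two-step nilpotent Lie semigroups and inequalities between random variables}, J. Lie Theory \textbf{29} (2019), 79--87.

\bibitem{AM} G. Alberti and S. M\"uller, \emph{A new approach to variational problems with multiple scales}, Comm. Pure Appl. Math. \textbf{54} (2001), 761--825.

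\bibitem{ABDL} M. S. Aronna, J. F. Bonnans, A. V. Dmitruk and P. A. Lotito, \emph{Quadratic order conditions for bang-singular extremals}, Numer. Algebra Control Optim. \textbf{2} (2012), 511--546.

\bibitem{Balder} E. J. Balder, \emph{New existence results for optimal controls in the absence of convexity: the importance of extremality}, SIAM J. Control Optim. \textbf{32} (1994), 890--916.

\bibitem{BK} B. Bonnard and I. Kupka, \emph{Generic properties of singular trajectories}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{14} (1997), 167--186.

\bibitem{BP} A. Bressan and B. Piccoli, \emph{A Baire category approach to the bang-bang property}, J. Differential Equations \textbf{116} (1995), 318--337.

\bibitem{CGPT} M. Caponigro, R. Ghezzi, B. Piccoli and E. Tr\'elat, \emph{Regularization of chattering phenomena via bounded variation controls}, IEEE Trans. Automat. Control \textbf{63} (2018), 2046--2060.

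\bibitem{Cer} G. Cerami, \emph{Un criterio di esistenza per i punti critici su variet\`a illimitate}, Istit. Lombardo Accad. Sci. Lett. Rend. A \textbf{112} (1978), 332--336.

\bibitem{CJT} Y. Chitour, F. Jean and E. Tr\'elat, \emph{Singular trajectories of control-affine systems}, SIAM J. Control Optim. \textbf{47} (2008), 1078--1095.

\bibitem{CDZ} J.-M. Coron, L. Deng and X. Zhang, \emph{A Palais--Smale type condition for optimal control problems}, arXiv:2610.13070 (2026).

\bibitem{DCW} A. Dom\'{\i}nguez Corella and G. Wachsmuth, \emph{Stability and genericity of bang-bang controls in affine problems}, arXiv:2307.05418 (2023).

\bibitem{Goh} B. S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control \textbf{4} (1966), 716--731.

\bibitem{Hir} R. M. Hirschorn, \emph{Invertibility of multivariable nonlinear control systems}, IEEE Trans. Automat. Control \textbf{24} (1979), 855--865.

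\bibitem{Kel} H. J. Kelley, \emph{A second variation test for singular extremals}, AIAA J. \textbf{2} (1964), 1380--1382.

\bibitem{Mane} R. Ma\~n\'e, \emph{Generic properties and problems of minimizing measures of Lagrangian systems}, Nonlinearity \textbf{9} (1996), 273--310.

\bibitem{Mul} S. M\"uller, \emph{Singular perturbations as a selection criterion for periodic minimizing sequences}, Calc. Var. Partial Differential Equations \textbf{1} (1993), 169--204.

\bibitem{Neu63} L. W. Neustadt, \emph{The existence of optimal controls in the absence of convexity conditions}, J. Math. Anal. Appl. \textbf{7} (1963), 110--117.

\bibitem{Ray90} J.-P. Raymond, \emph{Existence theorems in optimal control problems without convexity assumptions}, J. Optim. Theory Appl. \textbf{67} (1990), 109--132.

\bibitem{SBD} S. Sager, H. G. Bock and M. Diehl, \emph{The integer approximation error in mixed-integer optimal control}, Math. Program. \textbf{133} (2012), 1--23.

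\bibitem{Warga} J. Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, New York, 1972.

\bibitem{Zas} A. J. Zaslavski, \emph{Generic well-posedness of optimal control problems without convexity assumptions}, SIAM J. Control Optim. \textbf{39} (2000), 250--280.

\end{thebibliography}

\end{document}
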